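\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hv}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2}\par\smallskip}
\DeclareMathOperator{\VCdim}{VCdim}

\title{Sharp Capacity Bounds for Recurrent Threshold Networks\\
and the Simulation of Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent threshold network has binary neurons but real weights, and the
amount of information it can recover from those weights depends on how long it
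runs. We determine this dependence and apply it to two problems from the 1990s.
The first, due to Alon, Dewdney, and Ott, asks how many neurons are needed to
simulate every $m$-state automaton. With a bounded number of steps per letter,
we prove that the answer is $\Theta(\sqrt m)$, without any assumption on the
weights or on the encoding of states. When the number of steps per letter is
unrestricted, the answer is $(1+o(1))(m\log_2m)^{1/3}$, so the counting bound
is attained together with its constant. The second, due to Koiran and Sontag,
asks for the largest VC dimension of a recurrent threshold network with $w$
weights on inputs of length $k$. We show that its order is
$w(\min\{k,w\}+\log(wk))$. The impossibility results rest on a new
Sauer--Shelah lemma for adaptive queries, in which the number of rounds and the
logarithm of the sample size add instead of multiplying.
\end{abstract}

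\section{Introduction}

Networks of threshold neurons with feedback are among the oldest models of
computation. A network with $n$ neurons evolves by
\begin{equation}\label{eq:model}
 \bm x(t)=\Hv\bigl(\bm A\bm x(t-1)+\bm B\bm u(t)+\bm b\bigr),
 \qquad \bm x(0)\in\{0,1\}^n,
\end{equation}
where $\bm u(t)$ is the input and $\Hv(z)=\one_{\{z>0\}}$ acts on each
coordinate. On binary inputs these networks have exactly the power of finite
automata \citep{minsky}. Their quantitative theory is less complete. A real
weight has infinitely many digits, while a neuron transmits one bit per step,
so it is not evident how many of those digits can be used.

Two classical gaps reflect this difficulty. \citet{ado} showed by counting that
some $m$-state automata require $\Omega((m\log m)^{1/3})$ neurons.
\citet{indyk} and \citet{hh} showed that $O(\sqrt m)$ neurons suffice, but
their matching lower bounds restrict either the weights or the representation
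of states. For networks with $w$ weights and inputs of length $k$, \citet{ks}
placed the largest VC dimension between the orders
\[
 w\log(k/w)\qquad\text{and}\qquad\min\{wk\log(wk),\,w^2+w\log(wk)\}.
\]

Our starting point is a principle from approximation theory. \citet{zhang}
charges a ReLU network separately for its target-dependent real coordinates and
for the size of its decoder, and proves that the two budgets multiply. Each
coordinate holds a binary stream, a loader selects one stream, and a fixed
decoder reads it digit by digit. In a recurrent network the natural decoding
budget is time, which suggests the following question.
\begin{quote}
How many bits can a recurrent threshold network retrieve from its own weights,
as a joint function of its $n$ neurons, its $w$ weights, and its running time
$k$?
\end{quote}

Measured by VC dimension, the answer for $n\le w\le n^2$ has the order
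\[
 w\bigl(\min\{k,n\}+\log(nk)\bigr).
\]
Thus the product law holds for $\log n\le k\le n$, with no logarithmic factor.
The same analysis explains the gap in the simulation problem: each of the two
classical bounds is the truth in its own time regime. We prove the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With a bounded number of steps per letter, $\Theta(\sqrt m)$ neurons are
necessary and sufficient to simulate all $m$-state automata, for arbitrary real
weights and arbitrary representations of states.
\item With $(m\log m)^{1/3}$ steps per letter, $\Theta((m\log m)^{1/3})$ neurons
are necessary and sufficient. With unrestricted time, the minimum is
asymptotic to $(m\log_2m)^{1/3}$.
\item The VC dimension has the order displayed above. In particular, the upper
bound $O(wk\log(wk))$ improves to $O(w(k+\log w))$.
\end{enumerate}

The constructions separate stored streams from a shared decoder. To obtain the
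exact constant, we let the same neurons serve in turn as storage and as address
lines, under a decoder with only $o(n)$ neurons. For the converse, we simulate
the network on many inputs in a random asynchronous order and use the number of
shattered sets as a potential.

Section~\ref{sec:context} discusses earlier work and the limits of the results.
Section~\ref{sec:model} states the theorems. Section~\ref{sec:constructions}
contains the constructions, Section~\ref{sec:converse} proves the converse
bounds, and Section~\ref{sec:conclusion} concludes.

\section{Earlier work, interpretation, and scope}\label{sec:context}

\subsection{Simulation of finite automata}

The construction of \citet{ado} uses $O(m^{3/4})$ neurons. The bound
$O(\sqrt m)$ of \citet{indyk} is accompanied by a lower bound for polynomially
bounded weights. That of \citet{hh}, which builds on \citet{lupanov}, is
accompanied by a lower bound for networks that encode the state in
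$\lceil\log_2m\rceil$ designated neurons. We remove both assumptions when the
time per letter is bounded, and we show that the square root barrier disappears
when it is not.

\citet{zuev} used a theorem of \citet{odlyzko} to show that there are
$2^{(1+o(1))n^2}$ threshold functions of $n$ bits. Consequently, $n$ neurons
have $2^{(1+o(1))n^3}$ transition maps \citep{bv}. That count distinguishes maps
by their values on all $2^n$ states. It does not show that a network started in
one state can recover the information and act on it.
Proposition~\ref{prop:cubic} shows this, using the same theorem of Odlyzko.

\subsection{VC dimension and digit extraction}

\citet[Section~5]{ks} leave the closing of their gaps as an open problem, which
\citet{dooley} recently reported as unresolved. Digit extraction for networks
with real-valued activations appears in \citet{bmm}. Sharp product laws for
ReLU networks are proved by \citet{zhang} and, for looped networks, by
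\citet{liang}. These decoders pass a real remainder from one step to the next,
which threshold neurons cannot do.

The work closest to our VC theorem is that of \citet{dmm}, who prove that an
autoregressive threshold function of $d$ bits has VC dimension $\Theta(d^2)$
after $d^2$ steps. Their intermediate recursion reads a weight by successive
comparisons. Up to the input interface and the choice of stream length, it
gives the lower bound $\Omega(w\min\{k,w\})$, and the credit for that bound is
theirs. Lemma~\ref{lem:reader} is the same recursion with a bank of comparison
neurons sharing one decoder. The terms $w\log k$ and $w\log n$ in our lower
bound adapt ideas of \citet{ks} and \citet{maass}, respectively. The main new
part of the VC theorem is the matching upper bound.

\subsection{Counting adaptive queries}

The argument of \citet{bh} applies the Sauer--Shelah lemma once to each neuron.
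For a recurrent network it must be repeated at every step, and it then loses a
logarithm at every step. When a single function is iterated, this loss is
avoided by listing all $2^k$ possible histories, as in \citet{joshi}. With $n$
neurons there are $2^{nk}$ histories, which is too many.
Theorem~\ref{thm:adaptive} avoids both losses. Its proof combines the splitting
inequality of \citet{pajor} with backwards analysis \citep{seidel}. Potentials
based on shattered sets have also been used in sequential prediction
\citep{goel}.

\subsection{Precision, time, and scope}

Our results concern exact computation. The long streams require weights of high
precision, and the construction with the optimal constant takes time
exponential in its number of neurons. For intermediate times per letter, our
simulation bounds differ by a factor of at most $O(\sqrt{\log m})$. The gaps of
\citet{ks} for piecewise polynomial and sigmoidal activations are not addressed.

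\section{Problem formulation and main results}\label{sec:model}

\subsection{Notation and model}

We write $[N]=\{1,\ldots,N\}$, and $\log$ has base two. The relation
$a\asymp b$ means that $a/b$ lies between two positive absolute constants. By
the Sauer--Shelah lemma, a class of VC dimension at most $d$ induces at most
$\sum_{i\le d}\binom Mi\le(M+1)^d$ labelings of $M$ points. A threshold unit
with $d$ weights, including its bias, has VC dimension at most $d$.

\subsubsection*{Architectures and capacity}
An architecture $\Phi$ specifies the number $n_\Phi$ of neurons in
\eqref{eq:model} and the entries of $\bm A$ and $\bm B$ that may be nonzero. Its
number of weights $w_\Phi$ counts these entries and the $n_\Phi$ biases. The
first neuron is the output. For one real input line, let $\mathcal F_{\Phi,k}$
be the class of maps $(u(1),\ldots,u(k))\mapsto x_1(k)$ obtained by varying the
weights and the initial state. Set
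\[
 V(n,w,k):=\max\{\VCdim(\mathcal F_{\Phi,k}):n_\Phi\le n,\ w_\Phi\le w\}.
\]
Allowing a thresholded linear readout or a real initial state changes only the
constants below, since the readout and the first update of each neuron can be
counted as additional threshold units.

\subsubsection*{Simulation of automata}
Automata are deterministic and have alphabet $\{0,1\}$. A simulating network has
one binary input line for each letter. With \emph{period} $\tau\ge1$, the $i$th
letter of an infinite word is presented by a pulse on its line at time
$(i-1)\tau+1$, and the inputs are zero otherwise. The network \emph{simulates}
the automaton if, for every word and every $i\ge1$, the bit $x_1(i\tau+\lambda)$
indicates whether the prefix of length $i$ is accepted. The delay $\lambda$ is
a sufficiently large absolute constant, fixed throughout.

Let $K_\tau(m)$ be the least $n$ such that every automaton with at most $m$
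states is simulated with period $\tau$ by a network with at most $n$ neurons.
Put $K_*(m):=\min_\tau K_\tau(m)$. The proofs apply equally to binary Mealy
machines, for which output bits are attached to transitions.

\subsection{Main results}

\begin{theorem}[Simulation of finite automata]\label{thm:automata}
There are absolute constants $c,C>0$ such that, for all sufficiently large $m$
and all $\tau\ge1$,
\begin{equation}\label{eq:tradeoff}
 c\left(\sqrt{\frac m\tau}+(m\log m)^{1/3}\right)
 \le K_\tau(m)\le
 C\left(\sqrt{\frac{m\log m}{\tau+\log m}}+(m\log m)^{1/3}\right).
\end{equation}
In particular, $K_\tau(m)=\Theta(\sqrt m)$ for every fixed $\tau$, and
$K_\tau(m)\asymp(m\log m)^{1/3}$ for $\tau\ge(m\log m)^{1/3}$. Moreover,
\begin{equation}\label{eq:exact}
 K_*(m)=(1+o(1))(m\log m)^{1/3}\qquad(m\to\infty).
\end{equation}
\end{theorem}

\begin{theorem}[Capacity of recurrent threshold networks]\label{thm:vc}
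There are absolute constants $n_0,k_0$ such that, for $n\ge n_0$, $k\ge k_0$,
and $n\le w\le n^2$,
\[
 V(n,w,k)\asymp w\bigl(\min\{k,n\}+\log(nk)\bigr).
\]
\end{theorem}

Since $n_\Phi\le w_\Phi$, the case $n=w$ is the problem of Koiran and Sontag.
Its answer is therefore $w(\min\{k,w\}+\log(wk))$, up to constants.

Both theorems use a general counting result. Let
$\mathcal H_i\subseteq\{0,1\}^{X_i}$, $i\in[r]$, be nonempty classes. A
\emph{$k$-round procedure} interacts with an unknown tuple
$\bm h\in\prod_i\mathcal H_i$. In each round it chooses
$(q_1,\ldots,q_r)\in\prod_iX_i$, as a function of its own earlier answers, and
receives $(h_1(q_1),\ldots,h_r(q_r))$. Its \emph{transcript} is the list of the
$rk$ answers.

\begin{theorem}[Adaptive Sauer--Shelah lemma]\label{thm:adaptive}
Suppose that $\VCdim(\mathcal H_i)\le d_i$, and put $w=\sum_id_i$. Fix $M$
procedures with $k$ rounds. Let $\Omega$ be the set of $M$-tuples of transcripts
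obtained by running all of them on a common $\bm h$, as $\bm h$ varies. Then
\[
 \log|\Omega|\le w\bigl(3k+4\log(M+1)\bigr).
\]
\end{theorem}

\section{Constructive proofs}\label{sec:constructions}

Sections~\ref{sec:control} through~\ref{sec:perm} develop the modules.
Sections~\ref{sec:shatter} and~\ref{sec:period} fit them to the prescribed
budgets, and Section~\ref{sec:cubic} obtains the optimal constant. In an update
written with $\leftarrow$, the neurons on the right are evaluated at the
preceding time. Neurons start at zero unless stated otherwise.

\subsection{Latches, clocks, and controllers}\label{sec:control}

A conjunction or disjunction of any number of literals is one neuron. A
\emph{pulse chain} $p_i\leftarrow p_{i-1}$ measures time. The \emph{latch}
\[
 y\leftarrow\Hv(2y+a+a'-4c-3/2)
\]
is cleared when $c=1$. When $c=0$, it is set if $a=a'=1$ and otherwise keeps
its value.

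A \emph{controller} is a fixed program that acts on $O(1)$ registers of $L$ bits
by elementary arithmetic, comparisons, and conditional jumps. One instruction
is a Boolean circuit of size $L^{O(1)}$ in the registers and the program
counter. Hold these in a bank of latches. Let a pulse circulate on a ring long
enough for the gates to settle, and use it to copy the circuit outputs into a
second bank and then back into the first. This realizes a controller with
$L^{O(1)}$ neurons. A longer ring lets it wait for an attached module.
Conjunction with one ring neuron lets it emit signals lasting exactly one step.

We also need to retain integers supplied on a real input line. Use a chain with
$p_i(t)=\one_{\{t=i\}}$, started by $p_0(0)=1$, and set
\begin{equation}\label{eq:front}
 g_s\leftarrow\Hv(u(t)-s+1/2),\qquad
 e_s\leftarrow\Hv(2e_s+g_s-g_{s+1}+p_i-3/2).
\end{equation}
If $u(i)\in[S]$, then $(e_s)_{s\in[S]}$ is zero through time $i$ and is the
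one-hot code of $u(i)$ afterwards. For bounded $i$, this costs $O(S)$ neurons
and weights.

\subsection{Stored streams and a shared decoder}

The next module follows the loader and decoder scheme of \citet{zhang}, with
the comparison recursion of \citet{dmm} as the decoder.

\begin{lemma}[Stream reader]\label{lem:reader}
For positive integers $R,S,D$, there is a module with $O(R+D)$ neurons and
$O(R(S+D))$ weights, whose wiring is fixed, that can store any array
$\nu\in\{0,1\}^{R\times S\times D}$. Given a start pulse and constant one-hot
codes $\bm f$ of $r\in[R]$ and $\bm e$ of $s\in[S]$, it holds
$\nu_{r,s,1},\ldots,\nu_{r,s,D}$ in latches after $3D$ steps.
\end{lemma}

\begin{proof}
Put $\xi_{r,s}=\sum_{j=1}^D\nu_{r,s,j}2^{-j}$. Measure time from the start
pulse, so that $p_i(t)=\one_{\{t=i\}}$ for $0\le i<3D$. For $\rho\in[R]$ and
$j\in[D]$, define
\begin{align*}
 z_\rho&\leftarrow\Hv\Bigl(\sum_{\sigma=1}^S\xi_{\rho,\sigma}e_\sigma+2(f_\rho-1)
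   -\sum_{i=1}^D2^{-i}(y_i+p_{3i-3})+2^{-D-1}\Bigr),\\
 z&\leftarrow z_1\vee\cdots\vee z_R,\\
 y_j&\leftarrow\Hv(2y_j+z+p_{3j-1}-3/2).
\end{align*}
A neuron $z_\rho$ with $\rho\ne r$ does not fire, and $y_j$ can change only at
time $3j$. Suppose that at time $3j-3$ we have $y_i=\nu_{r,s,i}$ for $i<j$ and
$y_i=0$ for $i\ge j$. The argument of $z_r$ is then
\[
 2^{-j}(\nu_{r,s,j}-1)+\sum_{i>j}\nu_{r,s,i}2^{-i}+2^{-D-1}.
\]
The sum over $i>j$ lies in $[0,2^{-j}-2^{-D}]$, so this argument is positive
exactly when $\nu_{r,s,j}=1$. Hence $z_r(3j-2)=z(3j-1)=y_j(3j)=\nu_{r,s,j}$, and
induction completes the proof.
\end{proof}

\begin{corollary}[Addressed memory]\label{cor:memory}
Let $R,S,G$ be powers of two. A table of $RSG$ words of $L$ bits, addressed in
binary, can be read repeatedly with $O(R+S+GL)$ neurons and $O(GL)$ steps per
word. In particular, any $B$ bits can be stored with $O(B^{1/3})$ neurons and
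read in $O(B^{1/3})$ steps each.
\end{corollary}

\begin{proof}
Convert the three fields of the address to one-hot codes by conjunctions. Apply
Lemma~\ref{lem:reader} with $D=GL$, select the required word with $O(GL)$ gates,
and clear the latches after use. For the last assertion, take $L=1$ and
$R=S=G$.
\end{proof}

\subsection{Permutation tables}\label{sec:perm}

When little time is available, information can be stored in permutations. Let
$\pi_1,\ldots,\pi_S$ be permutations of $\{0,\ldots,R-1\}$. Given the one-hot
code $\bm e$ of $s$ and an integer $0\le j<R$, the $2R$ neurons
\begin{equation}\label{eq:perm}
 z_\rho^\pm\leftarrow
 \Hv\Bigl(j-\sum_{\sigma=1}^S\pi_\sigma^{-1}(\rho)e_\sigma\pm1/2\Bigr),
 \qquad 0\le\rho<R,
\end{equation}
satisfy $z_\rho^+-z_\rho^-=\one_{\{\pi_s(j)=\rho\}}$. Here $j$ may be given on
the real input line or in binary. The following consequence is known
\citep{lupanov,hh}, and we include a short proof.

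\begin{lemma}[Tables in constant time]\label{lem:fast}
Every map $\{0,1\}^L\to\{0,1\}^L$ is computed by a threshold circuit of depth
four with $O(2^{L/2})$ gates.
\end{lemma}

\begin{proof}
Pad $L$ to be even and put $R=S=2^{L/2}$. Treating the two halves of the output
separately, it suffices to compute a function $F(s,j)\in\{0,\ldots,R-1\}$.
Choose $\pi_s$ so that $F(s,j)$ is nondecreasing in $\pi_s(j)$, and put
$t_{s,q}=|\{j:F(s,j)<q\}|$. The first layer computes $\bm e$, and the second is
\eqref{eq:perm}. The third computes, for $0\le q\le R$,
\[
 g_q=\Hv\Bigl(\sum_\rho\rho\,(z_\rho^+-z_\rho^-)-\sum_\sigma t_{\sigma,q}e_\sigma+1/2\Bigr)
    =\one_{\{F(s,j)\ge q\}}.
\]
Each binary digit of $F$ is a sum of some of the differences $g_q-g_{q+1}$, so
it is one gate of the fourth layer.
\end{proof}

\subsection{Shattering under the prescribed budgets}\label{sec:shatter}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vc}]
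We obtain the terms $w\min\{k,n\}$, $w\log k$, and $w\log n$ from three
different architectures. Each is driven by \eqref{eq:front}. Let $c>0$ be a
small absolute constant, and let $n_0,k_0$ be large in terms of $c$.

\step{1}{Read a long stream.}
Take $S=\lfloor cn\rfloor$, $R=\lceil cw/n\rceil$, and
$D=\lfloor c\min\{k,n\}\rfloor$. On the input $(r,s,j,0,\ldots,0)$, run
Lemma~\ref{lem:reader} and output $y_j$. The output equals $\nu_{r,s,j}$ from
time $3D+O(1)\le k$ onwards. The network has $O(R+S+D)\le n$ neurons and
$O(R(S+D))\le w$ weights. It shatters $RSD=\Omega(w\min\{k,n\})$ inputs.

\step{2}{Let the input scan a weight.}
Keep $R,S$ and put $D=\lfloor\log k\rfloor-1$. Store arbitrary integers
$0\le\xi_{r,s}<2^D$ in the neurons
\[
 z_\rho\leftarrow
 \Hv\Bigl(\sum_\sigma\xi_{\rho,\sigma}e_\sigma+2^D(f_\rho-1)-u(t)+1/2\Bigr).
\]
For $0\le j<D$, use the input consisting of $r,s,2^D$, then the positive
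multiples of $2^j$ below $2^D$, and then the constant $2^D$. Only $z_r$ can
fire, and it does so $\lfloor\xi_{r,s}/2^j\rfloor$ times. The parity of this
count is digit $j$ of $\xi_{r,s}$. It is maintained as $a-a'$ by
\[
 a\leftarrow\Hv\Bigl(a-a'+\sum_\rho z_\rho-1/2\Bigr),\qquad
 a'\leftarrow\Hv\Bigl(a-a'+\sum_\rho z_\rho-3/2\Bigr).
\]
This takes $O(R+S)\le n$ neurons, $O(RS)\le w$ weights, and $2^D+O(1)\le k$
steps. It shatters $RSD=\Omega(w\log k)$ inputs.

\step{3}{Read a permutation.}
Let $R=4^\ell$ be the largest power of four not exceeding $cn$, and take
$S=\lceil cw/n\rceil$. On the input $(s,\beta,j,j,\ldots,j)$, with
$\beta\in[2\ell]$, use \eqref{eq:perm} to form the one-hot code of $\pi_s(j)$.
Disjunctions with $2R$ wires in total give one-hot codes of its upper and lower
$\ell$ digits. Another $\ell2^\ell\le R$ wires give the digits themselves, and
the network outputs digit $\beta$. This takes $O(R+S)\le n$ neurons,
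$O(RS)\le w$ weights, and $O(1)$ steps.

On these $Q=2\ell RS$ inputs, the architecture realizes at least
$(R!)^S\ge2^{Q/2}$ labelings. Since $\sum_{i\le Q/10}\binom Qi\le2^{0.47Q}$, its
VC dimension exceeds $Q/10=\Omega(w\log n)$.
\end{proof}

\subsection{Simulation with a prescribed period}\label{sec:period}

\begin{proof}[Proof of the upper bound in \eqref{eq:tradeoff}]
Put $L=\lceil\log m\rceil+1$. An automaton is a table $\{0,1\}^L\to\{0,1\}^L$
that maps a state and a letter to the next state and its acceptance bit. Keep
the state in latches. An input pulse latches the letter and starts a chain that
triggers one table lookup and the replacement of the state. The network then
waits for the next pulse. The acceptance bit reaches the output through
$\lambda$ delay neurons.

With Lemma~\ref{lem:fast}, this uses $O(\sqrt m)$ neurons and works for all
$\tau\ge\tau_0$, where the constant $\tau_0$ does not depend on the size of the
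table. For $\tau<\tau_0$, collect the letters in blocks of $\tau_0$. Use the
table that maps a state and a block to the resulting state and the $\tau_0$
acceptance bits. It has $O(m)$ entries, and blocks arrive at least $\tau_0$
steps apart. Buffers of constant size collect the letters and release the
acceptance bits with the constant delay $\lambda$. Thus
$K_\tau(m)=O(\sqrt m)$ for all $\tau\ge1$.

Alternatively, apply Corollary~\ref{cor:memory} with $RSG=2^L$ and
$R\le S\le2R$. This uses $O(\sqrt{m/G}+GL)$ neurons and works for
$\tau\ge C_1GL$, where $C_1$ is absolute. If $\tau<C_1L$, the bound
$O(\sqrt m)$ already proves the claim. Otherwise, let $G$ be the largest power
of two with
\[
 G\le\min\{\tau/(C_1L),\,(m/L^2)^{1/3}\}.
\]
Then $\sqrt{m/G}+GL=O(\sqrt{mL/\tau}+(mL)^{1/3})$, as required.
\end{proof}

\subsection{A memory with the optimal constant}\label{sec:cubic}

Corollary~\ref{cor:memory} assigns separate neurons to storage, addressing, and
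decoding, and so loses a constant factor. To avoid this loss, we store in each
neuron a hyperplane through almost $N$ vertices of a cube, and use the other
neurons to search for these vertices. We need the following weakened form of
the main theorem of \citet{odlyzko}.

\begin{theorem}[Odlyzko]\label{thm:odlyzko}
Let $d\to\infty$ and $P\le d-d/\sqrt{\log d}$. If $\bm v_1,\ldots,\bm v_P$ are
independent and uniform in $\{-1,1\}^d$, then the probability that their real
span contains a vector of $\{-1,1\}^d$ other than $\pm\bm v_1,\ldots,\pm\bm v_P$
is $O(d^3(3/4)^d)$.
\end{theorem}

\begin{proposition}[Cubic memory]\label{prop:cubic}
There are integers $B_N=(1-o(1))N^3$ such that any string of $B_N$ bits can be
stored in a module with $N+O(N^{2/3})$ neurons. Given a binary address, the
module returns the corresponding bit in $2^NN^{O(1)}$ steps, and it can be
used repeatedly.
\end{proposition}

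\begin{proof}
Let $N$ be large, and put
\[
 d=N-1,\qquad P=\lfloor d-d/\sqrt{\log d}\rfloor,\qquad
 h=\lceil3\log d\rceil,\qquad B_N=NP(d-h).
\]
Arrange the data in strings $\bm\beta_{v,i}\in\{0,1\}^d$, $v\in[N]$, $i\in[P]$,
each consisting of $h$ zeros followed by $d-h$ data bits.

\step{1}{Encode the data in $N$ hyperplanes.}
Choose independent uniform masks $\bm\mu_1,\ldots,\bm\mu_P\in\{0,1\}^d$, shared
by all $v$, and set $\bm\gamma_{v,i}=\bm\beta_{v,i}\oplus\bm\mu_i$. Consider the
following conditions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item No two masks have equal or complementary prefixes of length $h$.
\item For every $v$, the space
$W_v=\operatorname{span}\{2\bm\gamma_{v,i}-\one:i\in[P]\}$ contains no sign
vectors other than $\pm(2\bm\gamma_{v,i}-\one)$, $i\in[P]$.
\end{enumerate}
Condition (a) fails with probability at most $P^22^{-h}\le1/d$. For each fixed
$v$, the strings $\bm\gamma_{v,i}$ are independent and uniform. By
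Theorem~\ref{thm:odlyzko} and a union bound, (b) fails with probability
$O(Nd^3(3/4)^d)$. Fix masks satisfying both conditions.

A real vector space is not a finite union of proper subspaces. Hence there is a
linear functional $\ell_v$ that vanishes on $W_v$ and on no sign vector outside
$W_v$. Scale it so that $|\ell_v|\le1/4$ on $\{-1,1\}^d$. Choose
$0<\eta<1/4$ smaller than all nonzero values of all $|\ell_v|$ on this cube.
The solutions $\bm y\in\{0,1\}^d$ of $\ell_v(2\bm y-\one)=0$ are the
$\bm\gamma_{v,i}$ and their complements. By (a), $\bm\gamma_{v,i}$ is therefore
the unique $\bm y\in\{0,1\}^d$ such that
\begin{equation}\label{eq:unique}
 \ell_v(2\bm y-\one)=0
 \quad\text{and}\quad
 \bm y\text{ agrees with }\bm\mu_i\text{ in its first $h$ bits}.
\end{equation}

\step{2}{Control $N$ neurons through $O(\sqrt N)$ lines.}
Place core neurons $x_1,\ldots,x_N$ in distinct cells of a square grid of side
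$\lceil\sqrt N\rceil$. Neuron $v$ lies in row $a(v)$ and column $b(v)$, and
$\bm x_{-v}\in\{0,1\}^d$ denotes the state of the other core neurons. Set
\[
 x_v\leftarrow\Hv\bigl(6x_v-3+2\rho_{a(v)}+2\kappa_{b(v)}+g
        +\ell_v(2\bm x_{-v}-\one)\bigr).
\]
The signals $\rho_a,\kappa_b\in\{-1,0,1\}$ and $g\in\{0,-1+\eta,-1-\eta\}$ are
each a linear combination of two control neurons. When all signals vanish,
every core neuron keeps its value. As in magnetic core memory, neuron $v$ is
selected by coincidence: a command to $v$ lasts one step and activates only its
row and its column.
\begin{itemize}
\item \emph{Set:} $\rho_{a(v)}=\kappa_{b(v)}=1$ and $g=0$. The argument of $x_v$
is at least $3/4$. Any other core neuron has argument at most $-3/4$ in state
zero, and at least $11/4$ in state one.
\item \emph{Clear:} $\rho_{a(v)}=\kappa_{b(v)}=-1$ and $g=0$. By the symmetric
calculation, $x_v$ becomes zero and no other core neuron changes.
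\item \emph{Test:} after clearing $x_v$, take $\rho_{a(v)}=\kappa_{b(v)}=1$ and
$g=-1\pm\eta$. Then $x_v$ becomes $\Hv(\ell_v(2\bm x_{-v}-\one)\pm\eta)$. Any
other core neuron has argument at most $-3/2$ in state zero, and at least $3/2$
in state one.
\end{itemize}
Thus a command affects only the selected neuron. The two tests give different
results exactly when $\ell_v(2\bm x_{-v}-\one)=0$.

\step{3}{Read an individual core neuron.}
Add one neuron computing $\Hv(\sum_vx_v-c+1/2)$, where the integer $c$ is held
in a binary register. By varying $c$, a controller determines $\sum_vx_v$. To
read $x_v$, it determines this sum, clears $x_v$, and determines the sum again.
If the sum has dropped, then $x_v$ was one, and the controller sets it again.

\step{4}{Decode and count the resources.}
Store the $Pd\le N^2$ mask bits with $O(N^{2/3})$ neurons, using
Corollary~\ref{cor:memory}. To retrieve a bit of $\bm\beta_{v,i}$, the controller
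clears the core and uses $\bm x_{-v}$ as a binary counter, which it increments
by reading and writing one neuron at a time. For each counter value it checks
\eqref{eq:unique}, using the two tests and the mask memory. The search stops at
$\bm x_{-v}=\bm\gamma_{v,i}$. The controller then reads the requested coordinate
and adds the corresponding mask bit modulo two.

The long counter resides in the core, so the controller needs only $O(1)$
registers of $O(\log N)$ bits. Besides the core, we have used $O(\sqrt N)$
control lines, $O(N^{2/3})$ neurons for the masks and the timing ring, and
$(\log N)^{O(1)}$ other neurons. There are $2^d$ counter values, and each takes
$N^{O(1)}$ steps.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:exact}]
The transition table has about $2m\log m$ bits, so we first shorten it. Number
the $m'\le m$ reachable states in breadth-first order, and list the transitions
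in the order $(1,0),(1,1),(2,0),\ldots$. The $j$th transition that discovers a
new state leads to state $j+1$. Encode each of these $m'-1$ transitions by $0$.
Encode each of the other $m'+1$ transitions by $1$ followed by its target. With
$m$ acceptance bits placed in front, the description has length at most
\[
 (m+1)\lceil\log m\rceil+3m=(1+o(1))m\log m.
\]
A controller finds any transition by scanning this string while counting the
transitions and the discoveries it has passed. It needs $O(1)$ registers of
$O(\log m)$ bits.

Store the string by Proposition~\ref{prop:cubic}, with
$N=(1+o(1))(m\log m)^{1/3}$. For each input letter, the controller updates the
state, retrieves its acceptance bit, and waits. The time per letter is at most
$2^NN^{O(1)}$, uniformly over the automata. Any larger period gives a
simulation with $N+O(N^{2/3})$ neurons.
\end{proof}

\section{Proofs of the converse bounds}\label{sec:converse}

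We first prove Theorem~\ref{thm:adaptive}, then apply it to networks, and
finally convert the capacity bound into a lower bound for simulation.

\subsection{The adaptive Sauer--Shelah lemma}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We reveal the transcripts one round of one procedure at a time. The information
in each answer is paid for by a decrease of a potential. The potential
increases again when the procedure poses its next queries. If the order is
random and is generated backwards, this increase is small on average.

\step{1}{Define the potential.}
For $\omega\in\Omega$ and $\bm t\in\{0,\ldots,k\}^M$, let $\gamma=\omega|\bm t$
be the truncation that retains the first $t_j$ rounds of procedure $j$, for
every $j$. It determines the nonempty set $C_i\subseteq\mathcal H_i$ of functions
consistent with the retained answers. For every unfinished procedure $j$, that
is, one with $t_j<k$, it also determines the next query $q_{ij}\in X_i$.

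Let $\mathcal S_i$ be the family of sets $J$ of unfinished procedures that are
shattered by $C_i$, in the sense that
\[
 \{(h(q_{ij}))_{j\in J}:h\in C_i\}=\{0,1\}^J.
\]
This family contains the empty set and is closed under taking subsets. Its
members have size at most $d_i$. Define
\[
 \Theta(\gamma):=\prod_{i=1}^r|\mathcal S_i|,\qquad
 \Theta^j(\gamma):=\prod_{i=1}^r|\{J\in\mathcal S_i:j\notin J\}|.
\]
Writing $\bm k=(k,\ldots,k)$, we have
\begin{equation}\label{eq:ends}
 \Theta(\omega|\bm 0)\le(M+1)^w,\qquad\Theta(\omega|\bm k)=1.
\end{equation}

Let $p_{ij}$ be the fraction of members of $\mathcal S_i$ that contain $j$.
Closure under subsets gives $p_{ij}\le1/2$, and the size bound gives
$\sum_jp_{ij}\le d_i$. Since $-\log(1-p)\le2p$ on $[0,1/2]$, every truncation
satisfies
\begin{equation}\label{eq:average}
 \sum_{j=1}^M\log\frac{\Theta(\gamma)}{\Theta^j(\gamma)}
 =-\sum_{i,j}\log(1-p_{ij})\le2w.
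\end{equation}
All terms on the left are nonnegative.

\step{2}{Show that answers split the potential.}
Fix $\gamma=\omega|\bm t$ and an unfinished procedure $j$. We claim that
\begin{equation}\label{eq:split}
 \sum_{\gamma'}\Theta^j(\gamma')\le\Theta(\gamma),
\end{equation}
where $\gamma'$ ranges over the distinct truncations that extend $\gamma$ by one
round of procedure $j$.

For $a\in\{0,1\}$, put $C_i^a=\{h\in C_i:h(q_{ij})=a\}$. Let $\mathcal S_i^a$
consist of the sets $J\not\ni j$ shattered by $C_i^a$; it is empty if $C_i^a$ is
empty. If $J\in\mathcal S_i^0\cup\mathcal S_i^1$, then $J\in\mathcal S_i$. If
$J\in\mathcal S_i^0\cap\mathcal S_i^1$, then also $J\cup\{j\}\in\mathcal S_i$.
This gives Pajor's inequality
$|\mathcal S_i^0|+|\mathcal S_i^1|\le|\mathcal S_i|$.

An extension $\gamma'$ is specified by its new answers $(a_1,\ldots,a_r)$. It
does not change the next queries of the other procedures, so
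$\Theta^j(\gamma')=\prod_i|\mathcal S_i^{a_i}|$. The sum in \eqref{eq:split} is
therefore at most $\prod_i(|\mathcal S_i^0|+|\mathcal S_i^1|)\le\Theta(\gamma)$.

\step{3}{Assign a mass to each joint transcript.}
A \emph{schedule} is a path $\bm 0=\bm t^0,\ldots,\bm t^{Mk}=\bm k$ whose $s$th
step increases one coordinate $j_s$ by one. For a fixed schedule, put
\[
 W(\omega):=\prod_{s=1}^{Mk}
 \frac{\Theta^{j_s}(\omega|\bm t^s)}{\Theta(\omega|\bm t^{s-1})}.
\]
The truncations along the schedule form a rooted tree with leaf set $\Omega$.
By \eqref{eq:split}, the factors on the edges leaving any node sum to at most
one. Hence
\begin{equation}\label{eq:kraft}
 \sum_{\omega\in\Omega}W(\omega)\le1.
\end{equation}
Shifting the denominators by one index and using \eqref{eq:ends} gives
\begin{equation}\label{eq:telescope}
 -\log W(\omega)\le w\log(M+1)
 +\sum_{s=1}^{Mk}\log\frac{\Theta(\omega|\bm t^s)}{\Theta^{j_s}(\omega|\bm t^s)}.
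\end{equation}

\step{4}{Choose the schedule backwards at random.}
Start at $\bm k$ and draw independent uniform indices from $[M]$. When $j$ is
drawn, decrease $t_j$ by one if it is positive, and otherwise do nothing. Let
$T$ be the number of draws needed to reach $\bm 0$. Reversing the effective
moves gives a random schedule whose law does not depend on $\omega$.

Fix $\omega$. A draw of $j$ at position $\bm t$ contributes either zero or
$\log(\Theta(\omega|\bm t)/\Theta^j(\omega|\bm t))$ to the sum in
\eqref{eq:telescope}. The position is determined by the earlier draws, and $j$
is uniform given those draws. By \eqref{eq:average}, the conditional expected
contribution of each draw is at most $2w/M$. The expectation of the sum is
therefore at most $2w\,\E T/M$.

To estimate $\E T$, let the draws occur at the times of an independent Poisson
process of rate $M$. The $T$th draw then has expected time $\E T/M$. This time
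equals $\max_jG_j$, where $G_j$ is the time at which $j$ is drawn for the $k$th
time. Each $G_j$ is a sum of $k$ independent standard exponential variables, so
$\E e^{G_j/2}=2^k$. By Jensen's inequality,
\[
 \frac{\E T}M=\E\max_jG_j\le2\ln(M2^k)=2(\ln2)(k+\log M).
\]
Since $4\ln2<3$, every $\omega\in\Omega$ satisfies
\[
 \E[-\log W(\omega)]\le w\bigl(3k+4\log(M+1)\bigr)=:\Lambda.
\]
Jensen's inequality now gives $\E W(\omega)\ge2^{-\Lambda}$. Taking expectations
in \eqref{eq:kraft} yields $|\Omega|\le2^\Lambda$.
\end{proof}

\subsection{The capacity of recurrent networks}

\begin{lemma}[Counting runs]\label{lem:runs}
Fix an architecture with at most $n$ neurons and $w$ weights, with any number
of input lines, and fix $M$ input sequences of length $k$. As the weights and
the initial state vary, the number $Z$ of $M$-tuples of trajectories satisfies
\[
 \log Z\le n+w\bigl(3\min\{k,\,n+\log k\}+4\log(M+1)\bigr).
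\]
\end{lemma}

\begin{proof}
Fix one of the at most $2^n$ initial states. Let $\mathcal H_i$ be the class of
threshold functions available to neuron $i$. The VC dimensions of these classes
sum to at most $w$. The run on one input sequence is a $k$-round procedure: in
round $t$ it queries every class at $(\bm x(t-1),\bm u(t))$ and receives
$\bm x(t)$. Theorem~\ref{thm:adaptive} gives the bound with the first term of
the minimum.

The second term comes from the argument of \citet{ks}. All trajectories are
determined by the values of the neurons on at most $2^nMk$ pairs of a state and
an input value. By the Sauer--Shelah lemma, there are at most $(2^nMk+1)^w$
possibilities for these values.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:vc}]
If $M$ sequences are shattered, then $M\le\log Z$. The inequality $\log z\le z$,
applied to $z=(M+1)/(16w)$, gives
\[
 4w\log(M+1)\le4w\log(16w)+(M+1)/4.
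\]
Substituting this in Lemma~\ref{lem:runs} and using $n\le w\le n^2$, we obtain
\[
 M=O\bigl(w(\min\{k,n+\log k\}+\log w)\bigr)
  =O\bigl(w(\min\{k,n\}+\log(nk))\bigr).\qedhere
\]
\end{proof}

\subsection{Completion of the lower bounds for automata}

Automata with $m$ states have VC dimension $(1+o(1))m\log m$ \citep{it}. We need
a shattered set of this size that consists of short words.

\begin{lemma}[Short shattered words]\label{lem:words}
As $m\to\infty$, the automata with $m$ states shatter a set of $(1-o(1))m\log m$
nonempty words, each of length at most $2\log m+1$.
\end{lemma}

\begin{proof}
Put $a=\lfloor\log(m/\log m)\rfloor$ and $q=m-2^a$. Use tree states
$1,\ldots,q$, with initial state $1$, and register states $\{0,1\}^a$. On either
letter, a register state is shifted cyclically to the left. It accepts when its
first bit is one. On letter $\sigma$, tree state $i$ moves to $l=2i+\sigma$ if
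$l\le q$. Otherwise it moves to a freely chosen register state $\bm v_l$.

For $q<l\le2q+1$ and $0\le j<a$, take the binary expansion of $l$, delete its
leading one, and append $j$ zeros. This word is accepted exactly when bit $j+1$
of $\bm v_l$ is one. Hence these $(q+1)a$ words are shattered, and their lengths
are at most $\log m+1+a$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:automata}]
Let $n=K_\tau(m)$, and let $M=(1-o(1))m\log m$ be the number of words in
Lemma~\ref{lem:words}. Every simulating network with at most $n$ neurons is an
instance of the fully connected architecture with $n$ neurons, two input lines,
and $w=n(n+3)$ weights. Extend each of the $M$ words by zeros. Its label can be
read from the first $k=\lceil\tau(2\log m+1)\rceil+\lambda$ steps of its
trajectory. All $2^M$ labelings occur, so Lemma~\ref{lem:runs} gives
\[
 M\le n+n(n+3)\bigl(3k+4\log(M+1)\bigr)=O(n^2\tau\log m).
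\]
Thus $n=\Omega(\sqrt{m/\tau})$.

Finally, we use the counting argument of \citet{ado}. Each neuron computes one
of at most $(2^{n+2}+1)^{n+3}\le2^{(n+3)^2}$ Boolean functions. These functions
and the initial state determine the labeling, so
\[
 M\le n+n(n+3)^2\le(n+3)^3.
\]
Therefore $n\ge(1-o(1))(m\log m)^{1/3}$, uniformly in $\tau$. The two estimates
prove the lower bounds in \eqref{eq:tradeoff} and \eqref{eq:exact}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Charging stored coordinates and decoding time separately determines the
capacity of recurrent threshold networks up to a constant factor. It also
identifies the regime in which each classical simulation bound is sharp:
\[
 K_\tau(m)=\Theta(\sqrt m)\quad\text{for fixed }\tau,
 \qquad
 K_*(m)=(1+o(1))(m\log_2m)^{1/3}.
\]
Two questions remain for automata. One is the exact logarithmic factor in
\eqref{eq:tradeoff} at intermediate periods. The other is whether the constant
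in \eqref{eq:exact} can be attained with a period polynomial in $m$.

\end{document}
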